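# A Short Proof of Identifiability for Latent Intervened Non-stationary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can be learned from a time series that switches between unlabeled interventional domains. Liu and Kuang (2023) showed that their penalized likelihood score identifies the domains and the interventional Markov equivalence class. Their proof treats mixed clusters separately, and then relies on an eight-case argument, an analytic lemma and an equivalence theorem from two earlier papers. We give a short, self-contained proof. We select one cluster for each domain, allowing repetitions, and examine the selected clusters along one topological order of the estimated graph. A single lemma then yields the graph, the intervention targets and the purity of the clusters. The resulting bound on the penalties is uniform over all partitions.

## 1. Introduction

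Interventions help to orient the edges of a causal graph, but a non-stationary time series rarely records which intervention was active at each time. The *Latent Intervened Non-stationary learning (LIN)* method of Liu and Kuang (2023) therefore scores a graph and a partition of the samples together. Their main result, Theorem 5.10, says that the ground truth asymptotically outscores every estimate with a wrong equivalence class or a wrong cluster.

Their proof, the only one we know, has three layers.

1. **Clusters.** Mixed clusters are excluded by a divergence bound. The remaining clusters are renumbered, and duplicates are dropped.
2. **Structure.** Wrong targets, edges and v-structures are excluded by adapting Cases 0.1, 0.2 and 1–6 of Brouillard et al. (2020), with the help of Lemma 16 of that paper.
3. **Equivalence.** Theorem 3.14 of Yang et al. (2018) converts the graphical conclusion into equality of models.

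We ask two questions. First, ***do the clusters need an argument of their own?*** They do not. A mixed cluster can be selected for two domains at once, and the argument that identifies the targets already rules this out. Second, ***does each kind of wrong structure need its own case?*** It does not. One topological order supplies one separation statement, which we apply to paths of length one and two.

Our contributions are as follows.

1. We prove the theorem under its original assumptions, including time lags, surplus clusters and the absence of an observational domain.
2. We cite no theorem about graphical models. The outside tools are Pinsker's inequality and the fact that $L^1$ convergence gives an almost everywhere convergent subsequence.
3. We obtain one penalty threshold for all partitions, however small or slightly mixed their clusters are.

As in the original proof, we work with the large-sample limit of the score and allow the true clusters to be renumbered. Section 6 shows that the statement is false without either convention.

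## 2. Related Works

**Likelihood scores for multiple domains** Brouillard et al. (2020) proved identifiability when domain indexes are observed. From them and from Liu and Kuang we keep the decomposition of a score difference into a divergence and a penalty, and the use of a smallest positive divergence. Related theorems cover Gaussian temporal regimes (Rahmani & Frossard, 2025) and cyclic graphs with observed domain indexes (Turkoglu et al., 2026).

**Orders and sparsity** Testing each node against its predecessors and then counting edges is the sparsest permutation argument of Raskutti and Uhler (2018). Squires et al. (2020) used such orders with unknown targets. Our test for colliders is the classical one (Spirtes et al., 2000). Auxiliary nodes for pairs of domains appear in Yang et al. (2018) and Jaber et al. (2020), and Mooij et al. (2020) treat the domain as a random variable. Our limiting step is close to the theorem of Lauritzen (2024) that total variation limits preserve conditional independence.

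**Markov equivalence** Proposition A.1 is the sufficiency half of the criterion of Verma and Pearl (1990), in the interventional form of Yang et al. We prove it using the characteristic imsets of Studený et al. (2010); see also Andrews et al. (2022) for factorization by Möbius inversion. What we add to these ideas is the selection argument and their combination into one short proof.

## 3. Data from Latent Interventions

**Variables** Let $V=L\cup[d]$, where $[d]$ indexes the present variables and $L$ the lagged ones. The set $L$ may be empty. A *graph* $\mathcal G$ is a directed acyclic graph on $V$ whose edges all end in $[d]$. It has $|\mathcal G|$ edges and parent sets $\mathrm{Pa}_j$. For a density $q$, we write $q_A$ for a marginal and $q_{A|C}$ for a conditional. Equalities between densities hold almost everywhere. A star marks the ground truth.

**Domains** There are $K$ domains, with proportions $\pi_k^*>0$ and distinct target sets $\mathcal I^*=\{I_1,\dots,I_K\}$, where $I_k\subseteq[d]$. The nodes at which two domains differ are

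$$D^*_{k\ell}=I_k\cup I_\ell\quad(k\ne\ell),\qquad D^*_{kk}=\emptyset .$$

Note that $D^*_{k\ell}\neq\emptyset$ for $k\ne\ell$. Domain $k$ has a strictly positive density $p^{(k)}$ on $\mathbb R^V$, and

$$p^{(k)}_{[d]|L}=\prod_{j\in[d]}p^{(k)}_{j|\mathrm{Pa}^*_j},\qquad p^{(k)}_{j|\mathrm{Pa}^*_j}=p^{(\ell)}_{j|\mathrm{Pa}^*_j}\quad\text{for } j\notin D^*_{k\ell}.\tag{1}$$

We write $\mathbb E_k$ for expectation under $p^{(k)}$. For a conditional density $f$ of the present given the past, put

$$\mathrm{KL}_k(f)=\mathbb E_k\log\big(p^{(k)}_{[d]|L}/f\big)\in[0,\infty].$$

## 4. The LIN Model and Its Score

**Model** An estimate $(\mathcal G,M,\mathcal E)$ consists of a graph, sharing matrices $M=(M_1,\dots,M_d)$, and a partition $\mathcal E$ of the samples into $N_c$ possibly empty clusters. Each $M_j$ is a lower triangular $N_c\times N_c$ zero-one matrix. Its row $c$ has a single one, in column $m_j(c)\le c$. Cluster $c$ is modeled by

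$$f^{(c)}=\prod_{j\in[d]}\tilde f_{j,m_j(c)}(x_j\mid x_{\mathrm{Pa}_j}).\tag{2}$$

The conditional densities $\tilde f_{j,1},\dots,\tilde f_{j,N_c}$ are chosen separately from a common parametric family. We write $\phi$ for all their parameters.

**Score** The penalty is

$$R(\mathcal G,M)=\lambda|\mathcal G|+\lambda_M\,g(M),\qquad g(M)=\sum_{j,c}m_j(c),\qquad \lambda,\lambda_M>0 .$$

The sample score is the maximized average log-likelihood minus $R$. Let $\pi_{ck}$ be the proportion of samples that lie in cluster $c$ and come from domain $k$, so that $\sum_c\pi_{ck}=\pi_k^*$. Liu and Kuang's hypothesis of enough data replaces sample averages by expectations, as in their Equation (24). The score becomes

$$\mathcal S(\mathcal G,M,\mathcal E)=\sup_\phi\sum_{c,k}\pi_{ck}\,\mathbb E_k\log f^{(c)}-R(\mathcal G,M).\tag{3}$$

Whenever two sample scores converge to their values (3), a strict inequality between those values holds for the sample scores eventually.

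**Domain indexes** A map $\sigma:[K]\to[N_c]$ is a *selection* for $\mathcal E$ if $\pi_{\sigma(k)k}>0$ for every $k$. We do not require it to be injective. For any map $\sigma:[K]\to[N_c]$, the matrices $M$ estimate $D^*_{k\ell}$ by

$$D_{k\ell}(M,\sigma)=\{j: m_j(\sigma(k))\neq m_j(\sigma(\ell))\}.$$

**Ground truth** Call $(M,\sigma)$ an *encoding* of $\mathcal I^*$ if $D(M,\sigma)=D^*$. Its map $\sigma$ is then injective. Encodings exist when $N_c\ge K$: take $\sigma(k)=k$ and $m_j(c)=c$, except that the domains $k$ with $j\notin I_k$ all use the column of the first such domain.

The true partition is defined only up to numbering, so we represent the truth by an encoding $(M^*,\sigma^*)$ with least $g$. The partition $\mathcal E^*$ puts domain $k$ in cluster $\sigma^*(k)$. We write

$$\mathcal S(\mathcal G^*,\mathcal I^*,\mathcal E^*)=\mathcal S(\mathcal G^*,M^*,\mathcal E^*),\qquad R^*=R(\mathcal G^*,M^*).$$

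## 5. Analysis on Identifiability

### 5.1. Preliminary

**Augmented graph** For $A\subseteq[d]$, let $\mathcal G+A$ be the graph $\mathcal G$ with one new node $\zeta$ and edges $\zeta\to j$ for $j\in A$. The *skeleton* of a graph is its set of adjacent pairs. A *v-structure* is a path $a\to v\leftarrow b$ with $a,b$ nonadjacent.

**Definition 5.1.** For $D=(D_{k\ell})$, let $\mathcal M_D(\mathcal G)$ be the set of $K$-tuples of strictly positive densities that satisfy (1) with $\mathcal G,D$ in place of $\mathcal G^*,D^*$. We call $(\mathcal G,M)$ *$\mathcal I$-Markov equivalent to the truth under $\sigma$* if

$$\mathcal M_{D(M,\sigma)}(\mathcal G)=\mathcal M_{D^*}(\mathcal G^*).$$

This is the equality of models $\mathcal M_{\mathcal I}(\mathcal G)=\mathcal M_{\mathcal I^*}(\mathcal G^*)$ used by Liu and Kuang, with the correspondence between domains and clusters made explicit.

### 5.2. Faithfulness condition

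**Definition 5.2.** The domains are *faithful* if the following hold for all $b\in[d]$ and $C\subseteq V\setminus\{b\}$.

- **(F1)** If $a\in V\setminus(C\cup\{b\})$ and $X_a\perp\!\!\!\perp X_b\mid X_C$ in every domain, then $C$ d-separates $a$ and $b$ in $\mathcal G^*$.
- **(F2)** If $p^{(k)}_{b|C}=p^{(\ell)}_{b|C}$, then $C$ d-separates $\zeta$ and $b$ in $\mathcal G^*+D^*_{k\ell}$.

These are the single-node instances of Liu and Kuang's Definition 5.5, and (F2) is trivial for $k=\ell$. Their second condition includes further auxiliary nodes, all parentless and conditioned on. Such nodes block every path through them and descend from no collider, so adding or deleting them changes no d-separation.

### 5.3. Main result

The following assumptions are implied by Liu and Kuang's Assumptions 5.7–5.9. We do not need their condition that $\mathcal I^*$ be conservative.

**Assumption 5.3.** The domains satisfy (1), and each entropy $-\mathbb E_k\log p^{(k)}_{[d]|L}$ is finite.

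**Assumption 5.4.** The model densities are strictly positive. For the graph $\mathcal G^*$, the family at node $j$ contains every $p^{(k)}_{j|\mathrm{Pa}_j^*}$.

**Assumption 5.5.** The domains are faithful.

**Theorem 5.6.** *Suppose that Assumptions 5.3–5.5 hold and $N_c\geq K$. There is $\delta>0$, depending only on the domains, the model family and $N_c$, with the following property. If $\lambda|\mathcal G^*|+\lambda_M g(M^*)<\delta$, then every estimate with $\mathcal S(\mathcal G,M,\mathcal E)\ge\mathcal S(\mathcal G^*,\mathcal I^*,\mathcal E^*)$ satisfies:*

1. *$(\mathcal G,M)$ is $\mathcal I$-Markov equivalent to the truth under every selection.*
2. *Each cluster $c$ has $\pi_{ck}>0$ for at most one domain $k$.*
3. *If $\pi_{ck}>0$, then $\mathrm{KL}_k(f^{(c)})\to0$ along every maximizing sequence in (3).*

*In particular,*

$$\mathcal S(\mathcal G^*,\mathcal I^*,\mathcal E^*)>\mathcal S(\mathcal G,M,\mathcal E)$$

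*whenever the estimate is not $\mathcal I$-Markov equivalent to the truth, or has a cluster of positive proportion that is close to no domain in Kullback–Leibler divergence.*

The last sentence is Liu and Kuang's Theorem 5.10. Closeness may refer either to the distribution of a cluster's samples or to its fitted density. Item 2 covers the first reading and item 3 the second. The full proof is in Appendices A and B.

## 6. Examples

Both examples use unit-variance Gaussians with free means, no edges and no lags. They satisfy all the original assumptions.

**The numbering of the truth matters** Take $d=4$, $K=N_c=3$, and targets $I_1=\{1,2,3\}$, $I_2=\emptyset$, $I_3=\{4\}$. An intervention shifts a mean from $0$ to $1$. If we insist on $\sigma(k)=k$, the cheapest encoding is

$$m_1=m_2=m_3=(1,2,2),\qquad m_4=(1,1,2),\qquad g=19.$$

Now exchange the first two clusters and take

$$m_1=m_2=m_3=(1,2,1),\qquad m_4=(1,2,3),\qquad g=18.$$

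This estimate fits exactly and scores higher for every $\lambda_M>0$. It is not equivalent to the truth, since it lets node 4 differ between domains 1 and 2. So the theorem cannot hold for an arbitrary numbering of the truth.

**The limit (3) matters** Take $d=1$ and $K=N_c=2$, and draw each sample independently from $\mathcal N(-1,1)$ or $\mathcal N(1,1)$ with equal probability. The average log-likelihood of the true partition tends to $-\frac12\log2\pi-\frac12$. Splitting the samples by sign and using the means $\pm1$ gives the strictly larger limit

$$-\tfrac12\log2\pi-\tfrac12\,\mathbb E\min\{(X-1)^2,(X+1)^2\}.$$

The penalty is the same, and both clusters are mixed. This is the known bias of classification likelihood (Bryant & Williamson, 1978). Thus a partition chosen from the sample values need not obey (3), and neither the original theorem nor Theorem 5.6 extends to all such partitions.

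## 7. Conclusion

Identifiability of the LIN score follows from one lemma about maps from domains to clusters. Applied to the clusters that hold the largest share of each domain, it forces any estimate that scores as well as the truth to fit exactly. Applied to every selection, it gives equivalence and purity. A guarantee for partitions chosen from the sample values would need a different score or further assumptions.

## A. Preliminary Background

The following criterion is known (Section 2). We include its proof to keep the argument self-contained.

**Proposition A.1.** *If $\mathcal G+D_{k\ell}$ and $\mathcal G'+D_{k\ell}$ have the same skeleton and v-structures for all $k,\ell$, then $\mathcal M_D(\mathcal G)=\mathcal M_D(\mathcal G')$.*

*Proof.* Take strictly positive densities $q^{(1)},\dots,q^{(K)}$. Fix $k,\ell$, and put $H=\mathcal G+D_{k\ell}$ and $H'=\mathcal G'+D_{k\ell}$. Let $r$ be the joint density of a fair coin $\zeta$ and a sample drawn from $q^{(k)}$ or $q^{(\ell)}$ according to the coin. The conditions that $\mathcal M_D(\mathcal G)$ places on this pair say that both densities factorize over $\mathcal G$, with factors that depend on the coin only at nodes of $D_{k\ell}$. Equivalently,

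$$r_{[d]\,|\,L\cup\{\zeta\}}=\prod_{j\in[d]}r_{j|\mathrm{Pa}^H_j}.$$

It suffices to show that the right side is the same for $H'$.

Call $j\in[d]$ a *head* of a node set $S$ in $H$ if $j\in S\subseteq\mathrm{Pa}_j^H\cup\{j\}$. By acyclicity, a set has at most one head. Define functions $u_S$ recursively by $\log r_A=\sum_{S\subseteq A}u_S$. Then

$$\sum_{j\in[d]}\log r_{j|\mathrm{Pa}^H_j}=\sum_{j\in[d]}\big(\log r_{\mathrm{Pa}^H_j\cup\{j\}}-\log r_{\mathrm{Pa}^H_j}\big)=\sum_{S\text{ has a head in }H}u_S .$$

By symmetry, it remains to show that a set $S$ with head $j$ in $H$ has a head in $H'$. Let $i$ be the last node of $S$ in a topological order of $H'$ that puts $[d]$ last. Suppose some $a\in S\setminus\{i\}$ is not adjacent to $i$. Then $a\to j\leftarrow i$ is a v-structure of $H$, hence of $H'$, contradicting the choice of $i$. So $i$ is a head of $S$ in $H'$. □

## B. Detailed Proof of the Main Result

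For any map $\sigma:[K]\to[N_c]$, define

$$\eta(\mathcal G,M,\sigma)=\inf_\phi\sum_{k}\mathrm{KL}_k\big(f^{(\sigma(k))}\big).$$

**Lemma B.1.** *If $\eta(\mathcal G,M,\sigma)=0$, then $\sigma$ is injective and $R(\mathcal G,M)\ge R^*$. If also $R(\mathcal G,M)=R^*$, then $(\mathcal G,M)$ is $\mathcal I$-Markov equivalent to the truth under $\sigma$.*

*Proof.* Write $D=D(M,\sigma)$. Fix a topological order $<$ of $\mathcal G$ that puts $[d]$ last, and let $B_j$ be the set of predecessors of $j$ in $V$.

**One separation statement.** Pinsker's inequality says that $\mathrm{KL}(u\|v)\ge\frac12\|u-v\|_1^2$ for probability densities $u,v$. Since $p^{(k)}_{[d]|L}=\prod_j p^{(k)}_{j|B_j}$ and $\mathrm{Pa}_j\subseteq B_j$, applying it to each factor gives

$$\mathrm{KL}_k\big(f^{(\sigma(k))}\big)\ \ge\ \frac12\sum_{j\in[d]}\Big\|p^{(k)}_{B_j}\big(p^{(k)}_{j|B_j}-\tilde f_{j,m_j(\sigma(k))}\big)\Big\|_1^2 .$$

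These norms tend to zero along a minimizing sequence of parameters. As $p^{(k)}_{B_j}>0$, along a subsequence we have

$$\tilde f_{j,m_j(\sigma(k))}(x_j\mid x_{\mathrm{Pa}_j})\longrightarrow p^{(k)}_{j|B_j}\quad\text{almost everywhere, for all }j,k.\tag{4}$$

Fix $k,\ell$, put $H=\mathcal G+D_{k\ell}$ and $H^*=\mathcal G^*+D^*_{k\ell}$, and place $\zeta$ first in the order. We claim:

> (∗) If $a<b$ are nonadjacent in $H$ and $b\in[d]$, then the other predecessors of $b$ d-separate $a$ and $b$ in $H^*$.

If $a\in V$, then (4) shows that in every domain the conditional of $X_b$ given $X_{B_b}$ does not depend on $x_a$. So (F1) applies with $C=B_b\setminus\{a\}$, and adding the conditioned parentless node $\zeta$ opens no path. If $a=\zeta$, then $b\notin D_{k\ell}$, so (4) gives $p^{(k)}_{b|B_b}=p^{(\ell)}_{b|B_b}$ and (F2) applies. This proves (∗).

**Paths of length one.** Adjacent nodes cannot be d-separated, so by (∗) every pair adjacent in $H^*$ is adjacent in $H$. Hence the skeleton of $\mathcal G$ contains that of $\mathcal G^*$, and $D_{k\ell}\supseteq D^*_{k\ell}$ for all $k,\ell$. In particular $D_{k\ell}\ne\emptyset$ for $k\neq\ell$, so $\sigma$ is injective.

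The inclusions $D_{k\ell}\supseteq D^*_{k\ell}$ say that, among the selected rows of $M_j$, each row $\sigma(k)$ with $j\in I_k$ has a column to itself. Move the ones in the remaining selected rows to the leftmost column that any of them uses. Doing this for every $j$ produces an encoding $(M',\sigma)$, so

$$g(M)\ge g(M')\ge g(M^*).$$

Together with $|\mathcal G|\ge|\mathcal G^*|$, this gives $R(\mathcal G,M)\geq R^*$. If equality holds, then $|\mathcal G|=|\mathcal G^*|$ and nothing was moved. In that case $D=D^*$, and $H$ and $H^*$ have the same skeleton for all $k,\ell$.

**Paths of length two.** Assume equality. Let $a<b$ be nonadjacent nodes with a common neighbor $v$. If $b\notin[d]$, then $a$ and $b$ are parentless, so $a\to v\leftarrow b$ in both graphs. If $b\in[d]$, then by (∗) the path $a-v-b$ is blocked in $H^*$ by the other predecessors of $b$. So $v$ is a collider on this path in $H^*$ exactly when $v>b$, which is exactly when it is one in $H$. The v-structures therefore agree, and Proposition A.1 gives the equivalence. □

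*Proof of Theorem 5.6.* There are finitely many triples $(\mathcal G,M,\sigma)$. Choose $\eta_0\in(0,\infty)$ no larger than any nonzero value of $\eta$, and put

$$w=\min_k\pi_k^*/N_c,\qquad \delta=w\,\eta_0 .$$

For an estimate $(\mathcal G,M,\mathcal E)$, define its loss by

$$\Delta=\inf_\phi\sum_{c,k}\pi_{ck}\,\mathrm{KL}_k\big(f^{(c)}\big).$$

Keeping only the terms with $c=\sigma(k)$ shows that, for every selection $\sigma$,

$$\Delta\ \ge\ \Big(\min_k\pi_{\sigma(k)k}\Big)\,\eta(\mathcal G,M,\sigma).\tag{5}$$

The score equals $\sum_k\pi^*_k\,\mathbb E_k\log p^{(k)}_{[d]|L}-\Delta-R(\mathcal G,M)$. Its first term is a finite constant, and the truth has zero loss by Assumption 5.4. So an estimate that scores at least as well as the truth satisfies

$$\Delta+R(\mathcal G,M)\ \le\ R^*\ <\ w\,\eta_0 .\tag{6}$$

First select, for each domain $k$, a cluster $\sigma(k)$ that holds its largest share. Then $\pi_{\sigma(k)k}\geq w$, so (5) and (6) give $\eta(\mathcal G,M,\sigma)<\eta_0$. This value is therefore zero, and Lemma B.1 gives $R(\mathcal G,M)\ge R^*$. Now (6) forces

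$$\Delta=0,\qquad R(\mathcal G,M)=R^*.$$

The first equality is item 3. By (5), it also gives $\eta(\mathcal G,M,\sigma)=0$ for *every* selection $\sigma$. Lemma B.1 then gives item 1 and shows that every selection is injective. A cluster containing positive proportions of two domains could be selected for both, so no such cluster exists. This is item 2. □
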